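\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The total variation distance to Gaussianity of Mexican needlet coefficients on circular Poisson fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the total variation distance between a vector of $d$ Mexican needlet coefficients of a circular Poisson field and the Gaussian vector with the same covariance. If $\Lambda$ is the effective sample size, the distance is at most $C\sqrt{d/\Lambda}$. When the intensity varies little at the finest scale, it equals $2\Phi(\Delta/2)-1+O(\Lambda^{-1/2})$ uniformly in $d$, where $\Delta\asymp\sqrt{d/\Lambda}$ is a norm of the third cumulant. The order of the remainder is optimal. We also approximate the law beyond the range of the central limit theorem. The results cover any set of coefficients at one level and the whole system up to a given level. They hold without loss for i.i.d.\ samples.
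\end{abstract}

\noindent\textit{AMS Subject Classification - } 60F05, 60G60, 62E20, 62G20

\section{Introduction}

\subsection{Motivations}

Statistical procedures based on wavelets use many empirical coefficients at once, often through discontinuous operations such as thresholding. It is therefore useful to know how many coefficients can be treated as jointly Gaussian, and what error this entails for an arbitrary event.

For needlets on spherical Poisson fields, Durastanti, Marinucci and Peccati \cite{dmp} obtained bounds in growing dimension from the Stein--Malliavin inequalities of Peccati and Zheng \cite{pz}. Durastanti \cite{dur} treated the Mexican needlets of Geller and Mayeli \cite{gm} on the circle. Related models appear in \cite{bdmt,cd}. The multivariate bounds in these papers concern smooth test functions.

Let $Y$ be a vector of $d$ normalized coefficients at level $J$, with covariance $\Sigma$. Let $R$ be the expected number of observations, $B$ the scale parameter, and $\Lambda=RB^{-J}$ the effective sample size. Theorem 3.2 of \cite{dur} bounds the smooth distance $d_2$ between $Y$ and a standard Gaussian vector $Z_d$ by a covariance term, obtained by estimating $\|\Sigma-I_d\|_{HS}$, plus
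\[
C\,d\,\Lambda^{-1/2}.
\]
For an i.i.d.\ sample of size $n$, a further term $dn^{-1/4}$ is added there.

General results on independent sums have since improved the dependence on $d$. The quadratic Wasserstein bounds of Bonis \cite{bonis} and of Fang, Su, Wang and Wang \cite[Corollary 2.1]{fsww} give the order $\sqrt{d/\Lambda}$ here, hence the same order in $d_2$. Zhilova \cite[Theorem 1.1]{zh} gives this order over convex sets. We claim no novelty for that order in those distances. These theorems allow lattice summands, so they cannot control total variation. They also give no lower bound for needlet coefficients and do not describe the regime $d\asymp\Lambda$.

In total variation, Bally and Caramellino \cite{bc} proved expansions in fixed dimension. Katsevich \cite{kat} obtained pointwise saddle point expansions of densities in growing dimension, including a cubic correction, under analytic assumptions on the summands. Upper bounds for histogram counts smoothed by added noise are known from the comparison of experiments \cite{carter,ouimet}. The closest analogue known to us of the formula proved below is the transition from Wishart to Gaussian matrices, which R\'acz and Richey \cite{rr} computed from the explicit densities. Our vectors have no explicit density. In the Poisson model their law even has an atom.

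\subsection{Main results}

Let $Z_\Sigma\sim\mathcal N(0,\Sigma)$, and let $\Phi$ be the standard normal distribution function. For every intensity bounded above and below we prove $\dtv(Y,Z_\Sigma)\le C\sqrt{d/\Lambda}$. If the intensity also varies little over distances $B^{-J}$, we determine the distance itself:
\begin{equation}\label{intro}
\dtv(Y,Z_\Sigma)=2\Phi(\Delta/2)-1+O(\Lambda^{-1/2}),\qquad \Delta\asymp\sqrt{d/\Lambda}.
\end{equation}
Here $6\Delta^2$ is the squared norm of the third cumulant of $\Sigma^{-1/2}Y$. The remainder is uniform in $d$, and its order cannot be improved. Thus, as $\Lambda\to\infty$, the central limit theorem holds in total variation if and only if $d=o(\Lambda)$, and (\ref{intro}) describes the whole transition. This is Theorem \ref{main}.

Theorem \ref{tilt} goes past the transition. At one level, an explicit cubic tilt of the Gaussian law approximates $\Sigma^{-1/2}Y$ with error $C\sqrt d/\Lambda$, which vanishes for $d=o(\Lambda^2)$.

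Both theorems also treat all levels $j\le J$ jointly, with no assumption on the smallest eigenvalue of $\Sigma$. They hold for i.i.d.\ samples with no de-Poissonization term.

The proof has three main steps. We show that the span of the needlets satisfies Bernstein inequalities, although its elements are not band-limited. We deduce that, up to an exponentially small error, $Y$ has a density with controlled directional derivatives. We then read Mecke's formula as an equation for this density and solve it approximately for the score.

Several devices are borrowed. Splitting off a smooth component and integrating by parts along it follows \cite{bismut,bc}. The use of convolutions to bound moments of scores is in the spirit of \cite{lt,bobkov}. Bessel's inequality is used to remove dimensional factors, as it is in \cite{fsww}.

\subsection{Plan of the paper}

Section \ref{prelim} fixes the framework and lists the results we quote. Section \ref{results} states the theorems. Section \ref{proofs} proves them and then the auxiliary lemmas. Section \ref{appl} applies them to density estimation.

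\section{Preliminary results}\label{prelim}

\subsection{The Mexican needlet framework}

Let $\rho$ be the uniform probability on $\mathbb S^1=\R/2\pi\mathbb Z$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$. Fix $B>1$ and an integer $s\ge1$, and put $w_s(x)=x^se^{-x}$. The Mexican needlet of level $j\ge0$ and centre $x_{jq}$ is
\[
\psi_{jq}(\theta)=B^{-j/2}\sum_{k\in\mathbb Z}w_s(B^{-2j}k^2)e^{ik(\theta-x_{jq})}.
\]
The prefactor differs from that of \cite{dur}, but it cancels when the coefficients are normalized. Each $\psi_{jq}$ is real and smooth and has mean zero. Since $\xi\mapsto w_s(\xi^2)$ is a Schwartz function, Poisson summation gives
\begin{equation}\label{loc}
|\psi_{jq}(\theta)|\le CB^{j/2}\bigl(1+B^j\operatorname{dist}(\theta,x_{jq})\bigr)^{-3}.
\end{equation}

\begin{definition}
Fix $\delta\in(0,1]$. A family of $d\ge1$ needlets with levels in $\{0,\dots,J\}$ is admissible if its centres at each level $j$ are at mutual distance at least $\delta B^{-j}$, and either
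\begin{itemize}
\item[(I)] all its members have level $J$, or
\item[(II)] at least $\delta B^J$ of its members have level $J$.
\end{itemize}
\end{definition}

In \cite{dur} the centres are the midpoints of a partition into arcs of length comparable to $B^{-j}$. For a suitable $\delta$, every family considered there is of type (I), and the complete system up to level $J$ is of type (II). In case (II) we have $d\asymp B^J$.

Let $X_1,X_2,\dots$ be i.i.d.\ with law $F\rho$, where $F$ is measurable and $0<M_0\le F\le M_\infty$. Put $b_{jq}=\E\psi_{jq}(X_1)$. Given an admissible family, define $Y=(Y_{jq})\in\R^d$ by one of the formulas
\[
Y_{jq}=\frac{\sum_{i=1}^{N}\psi_{jq}(X_i)-Rb_{jq}}{\sqrt{R\,\E\psi_{jq}^2(X_1)}},
\qquad
Y_{jq}=\frac{\sum_{i=1}^{n}\psi_{jq}(X_i)-nb_{jq}}{\sqrt{n\operatorname{Var}\psi_{jq}(X_1)}}.
\]
The first is the \emph{Poisson model}, in which $N$ is an independent Poisson variable of mean $R$ (denoted $R_t$ in \cite{dur}). The second is the \emph{i.i.d.\ model}, in which we set $R=n$. We write
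\[
L=B^J,\qquad \Lambda=R/L .
\]
Unless stated otherwise, constants depend only on $B,s,\delta,M_0,M_\infty$.

We need the Hilbert inequality of Montgomery and Vaughan \cite[Theorem 1]{mv}: if the $t_q$ are $\delta_0$-separated modulo $1$, then $|\sum_{q\ne q'}a_q\bar a_{q'}\csc\pi(t_q-t_{q'})|\le\delta_0^{-1}|a|^2$. Expanding the square and summing the geometric series, one deduces that for every set $I$ of $m$ consecutive integers
\begin{equation}\label{sieve}
\Bigl|\sum_{k\in I}\Bigl|\sum_qa_qe^{-ikx_{jq}}\Bigr|^2-m|a|^2\Bigr|\le\frac{m_j}{2}|a|^2,
\qquad m_j:=\lceil4\pi B^j/\delta\rceil .
\end{equation}

\subsection{Normal approximations and Stein--Malliavin bounds}

We write $\dtv(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$, and we use the same notation for random vectors and for densities. The Hellinger distance $d_H(p,p')=(\int(\sqrt p-\sqrt{p'})^2)^{1/2}$ dominates $\dtv$. The standard Gaussian law on $\R^d$, and its density, are denoted by $\gamma$.

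The Fisher information of a law $\mu$ in the direction $v$ is
\[
\mathcal I_\mu(v)=\sup\Bigl\{\Bigl(\int\partial_vf\,d\mu\Bigr)^2:\ f\in C_b^\infty,\ \int f^2d\mu\le1\Bigr\}.
\]
When finite, it is a quadratic form in $v$, by the Riesz representation theorem. It decreases under convolution, and it equals $\int(\partial_vg)^2/g$ if $\mu$ has a smooth positive density $g$. Translating $\mu$ by $v$ changes it by at most $\mathcal I_\mu(v)^{1/2}$ in total variation.

For a symmetric tensor $\kappa$ of order three, let $\kappa[y]$ be the matrix $(\sum_c\kappa_{abc}y_c)_{a,b}$, and set
\begin{equation}\label{defH}
\begin{gathered}
\Delta^2=\frac16\sum_{a,b,c}\kappa_{abc}^2,\qquad
H(y)=\frac16\ip{\kappa[y]y}{y}-\frac12\operatorname{tr}\kappa[y],\\
K=\Bigl\{y:\|\kappa[y]\|_{op}\le\frac12\Bigr\},\qquad
\gamma_\kappa=\frac{e^H\mathbf 1_K\,\gamma}{\int_Ke^Hd\gamma}.
\end{gathered}
\end{equation}
The polynomial $H$ lies in the third Wiener chaos, $\int H^2d\gamma=\Delta^2$, and $\nabla^2H(y)=\kappa[y]$. The set $K$ is convex and symmetric. Both $H$ and $K$ are invariant under translations by the kernel of $y\mapsto\kappa[y]$, and $K$ is compact modulo this kernel. Hence $H$ and $\nabla H$ are bounded on $K$.

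We use the following known results.

\medskip\noindent\textbf{Matrix Bernstein inequality} \cite[Theorem 1.4]{tropp}. Let $A_i$ be independent centred symmetric $d\times d$ matrices with $\|A_i\|_{op}\le b$ and $\|\sum\E A_i^2\|_{op}\le\sigma^2$. Then
\[
\PP\Bigl(\Bigl\|\sum A_i\Bigr\|_{op}\ge x\Bigr)\le2d\exp\Bigl(-\frac{x^2/2}{\sigma^2+bx/3}\Bigr).
\]

\noindent\textbf{Brascamp--Lieb inequality} \cite{bl}. If a probability $\pi$ has density $e^{-U}$ on a convex set, with $\nabla^2U\succeq\frac12I_d$ there, then $\operatorname{Var}_\pi f\le2\int|\nabla f|^2d\pi$.

\medskip\noindent\textbf{Stein--Malliavin bounds} \cite[Chapter 5]{np}. Put $\Gamma=|\nabla H|^2/3$, and let $Z\sim\mathcal N(0,1)$. Under $\gamma$, if $\Delta>0$,
\begin{equation}\label{SM}
\begin{gathered}
\E\Gamma=\Delta^2,\qquad
\operatorname{Var}\Gamma\le C\sum_{r=1,2}\|\kappa\otimes_r\kappa\|_{HS}^2,\\
d_W(H,\Delta Z)\le\Delta^{-1}\sqrt{\operatorname{Var}\Gamma}.
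\end{gathered}
\end{equation}
Here $C$ is absolute, $\otimes_r$ contracts $r$ pairs of indices, and $d_W$ is the $1$-Wasserstein distance. Hypercontractivity gives $\E H^4\le3^6\Delta^4$.

\section{The distance to Gaussianity of Mexican needlet coefficients}\label{results}

Fix an admissible family and either model. The covariance $\Sigma$ of $Y$ is invertible, by Lemma \ref{bern}. Put
\[
W=\Sigma^{-1/2}Y,\qquad\kappa_{abc}=\E[W_aW_bW_c],
\]
and define $\Delta,H,K,\gamma_\kappa$ by (\ref{defH}). Let $\omega_F$ be the modulus of continuity of $F$.

\begin{theorem}\label{main}
There are positive constants $c,C,\omega_0,\Lambda_0$ such that the following hold.
\begin{itemize}
\item[(i)] $\dtv(Y,Z_\Sigma)\le C\sqrt{d/\Lambda}$.
\item[(ii)] If $\omega_F(B^{-J})\le\omega_0$, then $c\sqrt{d/\Lambda}\le\Delta\le C\sqrt{d/\Lambda}$ and
\[
\Bigl|\dtv(Y,Z_\Sigma)-\bigl(2\Phi(\Delta/2)-1\bigr)\Bigr|\le C\Lambda^{-1/2}.
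\]
\item[(iii)] If $\omega_F(B^{-J})\le\omega_0$ and $\Lambda\ge\Lambda_0$, then
\[
\dtv(Y,Z')\ge c\min\{1,\sqrt{d/\Lambda}\}
\]
for every random vector $Z'$ having the same law as $-Z'$.
\end{itemize}
\end{theorem}

The condition on $\omega_F$ holds at every level if $F$ is constant, and at all large levels if $F$ is continuous.

\begin{theorem}\label{tilt}
Let $\vartheta=1$ in case (I) and $\vartheta=1+d/\Lambda$ in case (II). With no condition on $\omega_F$,
\[
\dtv(W,\gamma_\kappa)\le C\,\vartheta^{3/2}\,\frac{\sqrt d}{\Lambda}.
\]
\end{theorem}

For the standard Gaussian target of \cite{dur}, we obtain the exact order.

\begin{corollary}\label{standard}
We have
\[
\dtv(Y,Z_d)\le C\min\bigl\{1,\ \|\Sigma-I_d\|_{HS}+\sqrt{d/\Lambda}\bigr\}.
\]
Under the hypotheses of Theorem \ref{main}(iii), the reverse inequality holds with another constant.
\end{corollary}

\begin{remark}
In the Poisson model, let $\mathcal K$ be the reproducing kernel of the span of the needlets in $L^2(F\rho)$. Then $\Delta^2=(6R)^{-1}\E\,\mathcal K(X_1,X_2)^3$, by (\ref{iso}) below.
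\end{remark}

\begin{remark}
The remainder in Theorem \ref{main}(ii) cannot be replaced by $o(\Lambda^{-1/2})$. Take $d=1$ and $F=1$, and let $\Lambda\to\infty$. Then $H(y)=\kappa(y^3-3y)/6$, and $|H|\le(y^2+3)/12$ on $K$. Theorem \ref{tilt} and dominated convergence give the classical asymptotics
\[
\dtv(W,\gamma)\sim\frac12\int|H|d\gamma=\frac{1+4e^{-3/2}}{\sqrt6}\,\frac{\Delta}{\sqrt{2\pi}}.
\]
On the other hand $2\Phi(\Delta/2)-1\sim\Delta/\sqrt{2\pi}$, and $\Delta\asymp\Lambda^{-1/2}$.
\end{remark}

\section{Proofs}\label{proofs}

\subsection{Proofs of Theorems \ref{main} and \ref{tilt}}

Write $u=d/\Lambda$. We use three facts, proved in Section \ref{aux}.

First, $\Delta\le C\sqrt u$, and $\Delta\ge c\sqrt u$ if $\omega_F(B^{-J})\le\omega_0$ (Lemmas \ref{jumps} and \ref{tensor}).

Second, if $\vartheta^{3/2}\sqrt d/\Lambda$ is at most a small constant $c_0$, there is a density $p$ such that
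\begin{equation}\label{fact2}
\dtv(W,p)\le C\vartheta/\Lambda,\qquad d_H(p,\gamma_\kappa)\le C\vartheta^{3/2}\sqrt d/\Lambda
\end{equation}
(Lemmas \ref{score} and \ref{smooth}).

Third, if $\Lambda$ is large and $u\le\Lambda^{1/10}$, then
\begin{equation}\label{fact3}
\gamma(K^c)+\bigl|\dtv(\gamma_\kappa,\gamma)-(2\Phi(\Delta/2)-1)\bigr|\le C\Lambda^{-1/2}.
\end{equation}
This is Lemma \ref{profile} with $\varepsilon=C\Lambda^{-1/2}$. Its hypotheses hold because $d\le\Lambda^{11/10}$ and $\Delta\le C\Lambda^{1/20}$.

\begin{proof}[Proof of Theorem \ref{tilt}]
If $\vartheta^{3/2}\sqrt d/\Lambda\le c_0$, add the two bounds in (\ref{fact2}). Otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bounds on $\Delta$ are the first fact above. For bounded $\Lambda$ the other claims in (i) and (ii) are trivial, so let $\Lambda\ge\Lambda_0$ with $\Lambda_0$ large. Note that $\dtv(Y,Z_\Sigma)=\dtv(W,\gamma)$.

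Suppose $u\le\Lambda^{1/10}$. Then (\ref{fact2}) applies, and $h:=d_H(p,\gamma_\kappa)$ satisfies
\[
h\le C(1+u)^2\Lambda^{-1/2},\qquad h^2+\dtv(W,p)\le C\Lambda^{-1/2}.
\]
For a density $g$ put $\mathcal O(g)=\int\min(g,\gamma)=1-\dtv(g,\gamma)$. The triangle inequality in $L^2$ gives $|\mathcal O(p)^{1/2}-\mathcal O(\gamma_\kappa)^{1/2}|\le h$. Hence
\[
|\mathcal O(p)-\mathcal O(\gamma_\kappa)|\le2h\,\mathcal O(\gamma_\kappa)^{1/2}+h^2 .
\]
By (\ref{fact3}), $\mathcal O(\gamma_\kappa)\le e^{-\Delta^2/8}+C\Lambda^{-1/2}$. Combining these estimates,
\begin{equation}\label{combined}
\bigl|\dtv(W,\gamma)-(2\Phi(\Delta/2)-1)\bigr|\le C\Lambda^{-1/2}\bigl(1+(1+u)^2e^{-\Delta^2/16}\bigr).
\end{equation}

Part (i) is trivial for $u>1$. For $u\le1$ it follows from (\ref{combined}), because $2\Phi(\Delta/2)-1\le\Delta\le C\sqrt u$ and $\Lambda^{-1/2}\le\sqrt u$.

For $u\le\Lambda^{1/10}$, part (ii) follows from (\ref{combined}) and $\Delta^2\ge cu$. Let $u>\Lambda^{1/10}$. At least $cd$ members of the family have level $J$. We may therefore choose a subfamily of type (I) with between $c\Lambda^{11/10}$ and $\Lambda^{11/10}$ members. By the case just proved, its distance to Gaussianity is at least $1-C\Lambda^{-1/2}$. Total variation decreases under projections, so the same lower bound holds for $Y$. Since $\Delta\ge c\Lambda^{1/20}$, the number $2\Phi(\Delta/2)-1$ is also within $C\Lambda^{-1/2}$ of $1$. This proves (ii).

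For (iii), passing to a subfamily in the same way reduces the claim to $u\le1$. Let $\E_0$ denote expectation under $\gamma$ conditioned on $K$. Since $H$ is odd and $K$ is symmetric,
\[
\int\operatorname{sign}H\,d\gamma_\kappa=\frac{\E_0\sinh|H|}{\E_0\cosh|H|}\ge\E_0\tanh|H|.
\]
The inequality holds because $\tanh|H|$ and $\cosh|H|$ are increasing functions of $|H|$, hence positively correlated. Hypercontractivity and the Paley--Zygmund inequality give $\gamma(|H|\ge\Delta/2)\ge c$. As $\gamma(K^c)$ is small, $\E_0\tanh|H|\ge c\sqrt u$. Theorem \ref{tilt} now gives
\[
\E\operatorname{sign}H(W)\ge c\sqrt u-C\sqrt u\,\Lambda^{-1/2}\ge\tfrac12c\sqrt u .
\]
For symmetric $Z'$ we have $\E\operatorname{sign}H(\Sigma^{-1/2}Z')=0$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{standard}]
By \cite[Theorem 1.1]{dmr}, $\dtv(Z_\Sigma,Z_d)$ lies between $\frac1{100}$ and $\frac32$ times $\min\{1,\|\Sigma-I_d\|_{HS}\}$. The upper bound thus follows from Theorem \ref{main}(i). Under the hypotheses of (iii),
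\[
\dtv(Y,Z_d)\ge c\min\{1,\sqrt u\}\ge c'\dtv(Y,Z_\Sigma).
\]
The triangle inequality then gives $\dtv(Z_\Sigma,Z_d)\le C\dtv(Y,Z_d)$ as well.
\end{proof}

\subsection{Auxiliary results}\label{aux}

Let $\mathcal V$ be the real linear span of the admissible family.

\begin{lemma}\label{bern}
The needlets of the family are linearly independent, and
\begin{equation}\label{bernineq}
\|g^{(r+1)}\|\le CL\|g^{(r)}\|\qquad(g\in\mathcal V,\ r=0,1,2,3).
\end{equation}
If $g=\sum_qa_q\psi_{Jq}$ involves only level $J$, then $\|g\|\asymp|a|$ and $\|g'\|\asymp L|a|$.
\end{lemma}

\begin{proof}
For the last assertion use Parseval's identity and (\ref{sieve}) on blocks of $m_J$ consecutive frequencies. Summing over all blocks gives the upper bounds. The block $[m_J,2m_J)$ gives the lower bounds.

Now let $g$ be a linear combination whose coefficients are not all zero, and put $L_j=B^j$. After rescaling the coefficients, the Fourier coefficients of $g$ are $k^{2s}f(k)$, where
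\[
f(k)=\sum_{j=0}^Je^{-k^2/L_j^2}\sum_qa_{jq}e^{-ikx_{jq}},\qquad |f(-k)|=|f(k)|.
\]
Put $h_j(x)=(\sum_qa_{jq}^2)^{1/2}e^{-x^2/L_j^2}$. We look for a block of frequencies of order $L$ on which one level dominates all the others.

Let $\iota(x)$ be the least index $j$ maximizing $h_j(x)$. It is nondecreasing in $x>0$. For a parameter $D\ge1$, define $y_{-1}=L$ and $y_j=y_{j-1}+DL_j$. Let $j$ be the least index in $\{0,\dots,J\}$ with $\iota(y_j)\le j$. By minimality $\iota(y_{j-1})\ge j$; this is trivial if $j=0$. Hence $\iota(y_{j-1})=\iota(y_j)=j$.

Set $y=(y_{j-1}+y_j)/2$ and $\tau=y/L_j\ge B^{J-j}$. Both $y^2-y_{j-1}^2$ and $y_j^2-y^2$ are at least $D\tau L_j^2/2$. Put $c_B=(1-B^{-2})/2$. Comparing with the values at $y_{j-1}$ for $i<j$, and at $y_j$ for $i>j$, we get
\[
\frac{h_i(y)}{h_j(y)}\le e^{-c_B(j-i)D\tau}\quad(i<j),\qquad
\frac{h_i(y)}{h_j(y)}\le e^{-c_BD\tau}\quad(i>j).
\]
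Also $h_j(y_j)\le e^{-c_BD\tau}h_j(y)$ and $J-j\le C\tau$. Therefore
\[
0<\eta:=h_j(y_j)+\sum_{i\ne j}h_i(y)\le C\tau e^{-c_BD\tau}h_j(y).
\]

Let $I$ consist of $m_j$ consecutive integers in $[y,y+m_j]$. By (\ref{sieve}), the contribution of level $j$ to $f$ has $\ell^2(I)$ norm at least
\[
\sqrt{m_j/2}\;h_j(y+m_j)\ge c\sqrt{L/\tau}\;e^{-C\tau}h_j(y).
\]
The other levels together have $\ell^2(I)$ norm at most $C\sqrt L\,\eta$. None of these constants depends on $D$, and $\tau\ge1$. We can thus fix a constant $D$ so large that
\begin{equation}\label{block}
\sum_{k\in I}|f(k)|^2\ge L\eta^2>0.
\end{equation}
This proves linear independence.

With $D$ fixed, $y_j\le C_1L$. For $x\ge C_1L$,
\[
\sum_ih_i(x)\le e^{-(x^2-y_j^2)/L^2}\sum_ih_i(y_j)\le C\eta e^{-x^2/L^2}.
\]
Put $\ell=4s+2r$. Apply (\ref{sieve}) on consecutive blocks of length $m_J$, and then use (\ref{block}) and $I\subset[L,\infty)$. This gives
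\[
\sum_{k>C_1L}k^{\ell+2}|f(k)|^2\le CL^{\ell+3}\eta^2\le CL^2\sum_{k\in I}k^\ell|f(k)|^2\le CL^2\|g^{(r)}\|^2.
\]
The frequencies $|k|\le C_1L$ contribute at most $C_1^2L^2\|g^{(r)}\|^2$ to $\|g^{(r+1)}\|^2$. This proves (\ref{bernineq}).
\end{proof}

Let $\phi=(\phi_1,\dots,\phi_d)$ be an orthonormal basis of $\mathcal V$ in $L^2(\rho)$. Put $\bar\phi=0$ in the Poisson model and $\bar\phi=\E\phi(X_1)$ in the i.i.d.\ model. Define
\[
Q=\E(\phi(X_1)-\bar\phi)^{\otimes2},\qquad
z(\theta)=R^{-1/2}Q^{-1/2}(\phi(\theta)-\bar\phi),
\]
and let $\Pi$ be $R$ times the law of $z(X_1)$. Elements of $\mathcal V$ have $\rho$-mean zero, so $M_0I_d\preceq Q\preceq M_\infty I_d$ in both models.

All our statements are invariant under orthogonal transformations of $W$. We may therefore take
\[
W=\sum_{i\le N}z(X_i)-\int z\,\Pi(dz)\qquad\text{or}\qquad W=\sum_{i\le n}z(X_i),
\]
according to the model. In both cases
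\begin{equation}\label{iso}
\int z^{\otimes2}\,\Pi(dz)=I_d,\qquad\kappa=\int z^{\otimes3}\,\Pi(dz).
\end{equation}
Set $W^-=W$ in the Poisson model and $W^-=\sum_{i<n}z(X_i)$ in the i.i.d.\ model.

\begin{lemma}\label{jumps}
We have $|\phi(\theta)|^2\le CL$, $|z(\theta)|\le C\Lambda^{-1/2}$ and $\int|z|\,\Pi(dz)\le Cd\sqrt\Lambda$. There is a constant $\omega_0>0$ such that $\omega_F(1/L)\le\omega_0$ implies $\Delta\ge c\sqrt{d/\Lambda}$.
\end{lemma}

\begin{proof}
A smooth real function $f$ of mean zero vanishes somewhere, so
\begin{equation}\label{agmon}
\sup|f|^2\le4\pi\|f\|\|f'\|.
\end{equation}
Since $|\phi(\theta)|=\sup\{|g(\theta)|:g\in\mathcal V,\|g\|=1\}$, the first two bounds follow from (\ref{bernineq}).

In case (I), Lemma \ref{bern} gives $|\phi|\le C\sum_q|\psi_{Jq}|$, so $\int|\phi|d\rho\le CdL^{-1/2}$ by (\ref{loc}). In case (II), $\int|\phi|d\rho\le\sqrt d\le CdL^{-1/2}$. The third bound follows.

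Let $\psi=\psi_{Jq}$ and $\omega=\omega_F(1/L)$. Then
\[
\int\psi^3d\rho=L^{-3/2}\sum_{k,l}w_s\Bigl(\frac{k^2}{L^2}\Bigr)w_s\Bigl(\frac{l^2}{L^2}\Bigr)w_s\Bigl(\frac{(k+l)^2}{L^2}\Bigr)\ge cL^{1/2},
\]
because all terms are nonnegative and those with $k,l\in[L,2L]$ are bounded below. Next, $|F(\theta)-F(x_{Jq})|\le\omega(1+L\operatorname{dist}(\theta,x_{Jq}))$. With (\ref{loc}), this gives
\[
\E\psi^3(X_1)\ge(cM_0-C\omega)L^{1/2},\qquad|b_{Jq}|\le C\omega L^{-1/2}.
\]
Also $\E\psi^2(X_1)\le C$. For small $\omega$ we conclude that $\E Y_{Jq}^3\ge c\Lambda^{-1/2}$ in both models.

The subvector $(Y_{Jq})_q$ has at least $cd$ coordinates. It equals $PW$ for a matrix $P$, and $\|P\|_{op}\le C$ because its covariance is bounded, by Lemma \ref{bern}. Hence
\[
cd/\Lambda\le\sum_q(\E Y_{Jq}^3)^2\le\|P^{\otimes3}\kappa\|_{HS}^2\le C\Delta^2.\qedhere
\]
\end{proof}

By (\ref{iso}), the coordinate functions are orthonormal in $L^2(\Pi)$. Bessel's inequality gives, for every $f$ with values in a Hilbert space,
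\begin{equation}\label{bessel}
\sum_{a=1}^d\Bigl|\int z_af(z)\,\Pi(dz)\Bigr|^2\le\int|f(z)|^2\,\Pi(dz).
\end{equation}

\begin{lemma}\label{tensor}
Suppose $|z|\le\varepsilon$ on the support of $\Pi$. Then $\|\kappa[v]\|_{HS}\le\varepsilon|v|$ and $6\Delta^2\le d\varepsilon^2$. If $V$ is $W^-$ or $Z_d$, then
\[
\PP(\|\kappa[V]\|_{op}>x)\le2d\,e^{-x^2/(4\varepsilon^2)}\qquad(0<x\le1).
\]
\end{lemma}

\begin{proof}
The first bound is (\ref{bessel}) with $f(z)=\ip vz z$. Summing its square over an orthonormal basis gives the second.

Let $V=\sum\xi_i$ be a sum of independent centred vectors bounded by $2\varepsilon$, with $\operatorname{Cov}V\preceq I_d$. Then $\|\kappa[\xi_i]\|_{op}\le2\varepsilon^2$. For a unit vector $v$, the symmetry of $\kappa$ gives
\[
\sum_i\E|\kappa[\xi_i]v|^2=\sum_i\E|\kappa[v]\xi_i|^2\le\varepsilon^2.
\]
The matrix Bernstein inequality yields the tail bound for $V$. Since the event is open, the bound passes to weak limits of such sums. These limits include $Z_d$ and, by binomial approximation, the centred compound Poisson vector $W$.
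\end{proof}

The next lemma supplies the smoothness needed for total variation.

\begin{lemma}\label{fisher}
Let $u_1,\dots,u_m$ be i.i.d.\ with law $\rho$, where $m\ge CL\log(2d)$ for a large constant $C$. There is a function $\chi=\chi(u_1,\dots,u_m)\in[0,1]$, with $\PP(\chi\ne1)\le e^{-cm/L}\le\frac12$, having the following property. Under $\chi^2d\PP/\E\chi^2$, the Fisher information $\mathcal I$ of $\Theta=m^{-1/2}\sum_i\phi(u_i)$ is finite, and
\[
\mathcal I(\phi(\theta))\le C(L+L^3/m)\qquad(\theta\in\mathbb S^1).
\]
In case (I) we also have $\mathcal I(v)\le C|v|^2$ for all $v$.
\end{lemma}

\begin{proof}
The matrix $S=\int(\phi')^{\otimes2}d\rho$ is invertible, because $\mathcal V$ contains no nonzero constant. Put $\Psi=S^{-1/2}\phi'$ and $\Xi=(\Psi,\Psi'/L)\in\R^{2d}$. By (\ref{bernineq}) and (\ref{agmon}),
\[
|\Xi|^2\le CL,\qquad|\Xi'|^2\le CL^3,\qquad\Bigl\|\int\Xi^{\otimes2}d\rho\Bigr\|_{op}\le C.
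\]
Let $\widehat G=m^{-1}\sum_i\Xi(u_i)^{\otimes2}$. Its upper left block $G=m^{-1}\sum_i\Psi(u_i)^{\otimes2}$ has mean $I_d$. Define
\[
\chi=\min\bigl\{1,\ (2-4\|\widehat G-\E\widehat G\|_{op})_+\bigr\}.
\]
The matrix Bernstein inequality gives $\PP(\chi\ne1)\le4de^{-cm/L}$, which implies the stated bound. On the support of $\chi$ we have $G\succeq\frac12I_d$ and $\|\widehat G\|_{op}\le C$. There, almost everywhere,
\[
|\nabla\chi|^2\le\frac{C}{m^2}\sup_{|e|=1}\sum_i\ip e{\Xi(u_i)}^2\ip e{\Xi'(u_i)}^2\le CL^3/m .
\]

Fix $v\in\R^d$ and a smooth real function $b$ on $\mathbb S^1$. Near the support of $\chi$, set
\[
w=S^{-1/2}v-\frac1m\sum_ib(u_i)\Psi(u_i),\qquad a=G^{-1}w,\qquad\beta(\theta)=b(\theta)+\ip a{\Psi(\theta)}.
\]
By construction,
\begin{equation}\label{constraint}
\frac1m\sum_i\beta(u_i)\Psi(u_i)=S^{-1/2}v.
\end{equation}
Thus the vector field $\zeta_i=m^{-1/2}\beta(u_i)$ on the torus $(\mathbb S^1)^m$ satisfies $\sum_i\zeta_i\partial_i\Theta=v$.

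Primes denote derivatives in $\theta$ with $a$ held fixed. Differentiating the definition of $\zeta$ and (\ref{constraint}) in $u_k$ gives
\[
\partial_k\zeta_i=m^{-1/2}\bigl(\mathbf 1_{i=k}\,\beta'(u_i)+\ip{\partial_ka}{\Psi(u_i)}\bigr),\qquad
G\,\partial_ka=-\frac1m(\beta\Psi)'(u_k).
\]
Write $[f]^2=m^{-1}\sum_if(u_i)^2$. On the support of $\chi$,
\[
\|\nabla\zeta\|_{HS}^2\le2[\beta']^2+\frac4{m^2}\sum_k|(\beta\Psi)'(u_k)|^2.
\]
Since $|\zeta|=[\beta]$, $|a|\le2|w|$ and $L\le m$, it follows that
\begin{align*}
\|\nabla(\chi\zeta)\|_{HS}^2+|\nabla\chi|^2|\zeta|^2
&\le C\Bigl([\beta']^2+\frac{L^3}m[\beta]^2\Bigr)\\
&\le C\Bigl([b']^2+\frac{L^3}m[b]^2+L^2|w|^2\Bigr).
\end{align*}
The vector $w$ is defined on the whole torus, and $\E|w|^2\le|\E w|^2+CL\|b\|^2/m$.

For $f\in C_b^\infty$, integration by parts on the torus gives
\[
\E[\chi^2\partial_vf(\Theta)]=-\E\bigl[\chi f(\Theta)\bigl(\operatorname{div}(\chi\zeta)+\ip\zeta{\nabla\chi}\bigr)\bigr].
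\]
The field $\chi\zeta$ is Lipschitz. Expanding it in a Fourier series shows that $\E(\operatorname{div}(\chi\zeta))^2\le\E\|\nabla(\chi\zeta)\|_{HS}^2$. By Cauchy--Schwarz,
\begin{equation}\label{fishb}
\mathcal I(v)\le C\Bigl(\|b'\|^2+\frac{L^3}m\|b\|^2+L^2\Bigl|S^{-1/2}v-\int b\Psi\,d\rho\Bigr|^2\Bigr).
\end{equation}

The choice $b=0$ shows that $\mathcal I$ is finite. It also settles case (I), where $S\succeq cL^2I_d$ by Lemma \ref{bern}.

For $v=\phi(\theta)$ choose $b(x)=\sum_{1\le|k|\le L}e^{ik(\theta-x)}/(ik)$. Then $\|b\|\le C$ and $\|b'\|^2\le2L$. The last norm in (\ref{fishb}) equals
\[
\sup_{g\in\mathcal V,\,\|g'\|=1}\Bigl|g(\theta)-\int bg'd\rho\Bigr|
=\sup_{g\in\mathcal V,\,\|g'\|=1}\Bigl|\sum_{|k|>L}\hat g(k)e^{ik\theta}\Bigr|\le CL^{-1/2}.
\]
This gives the bound on $\mathcal I(\phi(\theta))$.
\end{proof}

We come to the central estimate. It uses only (\ref{iso}) and the structure of $W$ as a sum, and no property of needlets. A Hilbert norm $|\cdot|_*$ on $\R^d$ induces a Hilbert norm on tensors, denoted in the same way. For a tensor $T$ of order $l$, write $T\cdot\nabla^lp=\sum T_{a_1\dots a_l}\partial_{a_1}\cdots\partial_{a_l}p$. Let $(e_a)$ be the standard basis of $\R^d$.

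\begin{lemma}\label{score}
Let $|\cdot|_*\ge|\cdot|$ be a Hilbert norm, and put $d_*=\sum_a|e_a|_*^2=\int|z|_*^2\,\Pi(dz)$. Suppose $|z|_*\le\varepsilon$ on the support of $\Pi$, and $d_*\varepsilon^4\le1$. Let $p$ be a smooth positive probability density, and write $\|\cdot\|_r$ for the norm of $L^r(p(y)dy)$. Assume that, for some $A\ge1$,
\begin{itemize}
\item[(a)] $\dtv(W^-,p)\le\varepsilon^{36}/(1+\int|z|\,\Pi(dz))$;
\item[(b)] $\|\ip vy\|_8\le A|v|$ for all $v$;
\item[(c)] $\|T\cdot\nabla^lp/p\|_8\le A|T|_*$ for all tensors $T$ of order $l\le25$.
\end{itemize}
Then, with $C$ depending only on $A$,
\[
\dtv(W,p)\le C\varepsilon^2,\qquad d_H(p,\gamma_\kappa)\le C\sqrt{d_*}\,\varepsilon^2.
\]
\end{lemma}

\begin{proof}
Note that $\varepsilon\le1$, since $d_*\ge d\ge1$.

\emph{Step 1: an equation for $p$.} For bounded measurable $f$,
\[
\E[\ip vWf(W)]=\int\ip vz\,\E[f(W^-+z)-f(W^-)]\,\Pi(dz).
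\]
In the Poisson model this is Mecke's formula. In the i.i.d.\ model it follows from exchangeability and $\int z\,\Pi(dz)=0$.

Put $p^+=p$ in the first model and $p^+=p*(\Pi/n)$ in the second. Then $\dtv(W,p^+)\le\dtv(W^-,p)$. Replace the laws of $W$ and $W^-$ by $p^+$ and $p$. By (a), and by (b) and Cauchy--Schwarz for the left side,
\begin{equation}\label{mecke}
\int\Bigl|\ip vyp^+(y)-\int\ip vz\bigl(p(y-z)-p(y)\bigr)\Pi(dz)\Bigr|dy\le C\varepsilon^{18}|v|.
\end{equation}

Define $T_l(v)=\int\ip vzz^{\otimes l}\,\Pi(dz)$. Let $U_l=0$ in the Poisson model and $U_l=n^{-1}\int z^{\otimes l}\,\Pi(dz)$ in the i.i.d.\ model. Then $T_1(v)=v$, $U_1=0$ and $|U_l|_*\le\varepsilon^l$. By Cauchy--Schwarz,
\begin{equation}\label{crude}
|T_l(v)|_*\le\int|\ip vz|\,|z|_*^l\,\Pi(dz)\le\sqrt{d_*}\,\varepsilon^{l-1}|v|\le\varepsilon^{l-3}|v|.
\end{equation}
By (\ref{iso}) and (\ref{bessel}),
\begin{equation}\label{fine}
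\int|T_l(z)|_*^2\,\Pi(dz)=\sum_a|T_l(e_a)|_*^2\le d_*\varepsilon^{2l-2}.
\end{equation}

Expand $p(y-z)$ by Taylor's formula through order $20$. By (c), the remainder has $L^1(dy)$ norm at most $C|z|_*^{21}$. By (b) and (c), its product with $\ip vy$ has $L^1(dy)$ norm at most $C|v||z|_*^{21}$. In particular $\int|p^+-p|\le C\varepsilon^2$, which gives the first conclusion.

Put $r_v=\ip vy+\partial_vp/p=\partial_v\log(p/\gamma)$. Define the smooth function $\mathcal R_v$, which is linear in $v$, by
\begin{equation}\label{expansion}
r_v=\sum_{l=2}^{20}\frac{(-1)^l}{l!}\,\frac{(T_l(v)-\ip vyU_l)\cdot\nabla^lp}{p}+\mathcal R_v.
\end{equation}
Then (\ref{mecke}), and (\ref{crude}) with $l=21$, give $\|\mathcal R_v\|_1\le C\varepsilon^{18}|v|$.

\emph{Step 2: stronger norms of the remainder.} Let $|v|_*=1$ and $i\in\{0,1,2\}$. By (\ref{expansion}), $\partial_v^i(\mathcal R_vp)/p$ is a sum of boundedly many terms $T\cdot\nabla^lp/p$ and $\ip vy\,T\cdot\nabla^lp/p$. In these terms $0\le l\le22$, and $|T|_*\le C\varepsilon^{-1}$ by (\ref{crude}). Hence
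\[
\|\partial_v^i(\mathcal R_vp)/p\|_4\le C\varepsilon^{-1}.
\]
Landau's inequality $(\int|\partial_vf|)^2\le4\int|f|\int|\partial_v^2f|$, applied to $f=\mathcal R_vp$, gives $\|\partial_v(\mathcal R_vp)/p\|_1\le C\varepsilon^{17/2}$. Now use
\[
\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3},\qquad\|f\|_3\le\|f\|_1^{1/9}\|f\|_4^{8/9}.
\]
By homogeneity we obtain, for every $v$,
\begin{equation}\label{rem}
\|\mathcal R_v\|_2\le C\varepsilon^2|v|_*,\qquad
\|\mathcal R_v\|_3\le C\varepsilon|v|_*,\qquad
\|\partial_v(\mathcal R_vp)/p\|_2\le C\varepsilon|v|_*^2.
\end{equation}

\emph{Step 3: the score.} Let $t(v)=\varepsilon|v|_*+\sum_{l=2}^{20}|T_l(v)|_*$. By (\ref{fine}), $\int t(z)^2\,\Pi(dz)\le Cd_*\varepsilon^2$. By (\ref{expansion}) and (\ref{rem}),
\[
\|r_v\|_3\le Ct(v),\qquad\|\partial_v(r_vp)/p\|_2\le C|v|_*t(v).
\]
Direct differentiation gives
\[
E_v:=\frac{\partial_v^2p}p-\ip vy^2+|v|^2=\frac{\partial_v(r_vp)}p-\ip vy\,r_v .
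\]
H\"older's inequality yields $\|E_v\|_2\le C|v|_*t(v)$. Therefore
\begin{equation}\label{second}
\int\|E_z\|_2^2\,\Pi(dz)\le Cd_*\varepsilon^4.
\end{equation}

Since $\partial_vH(y)=\frac12\int\ip vz(\ip zy^2-|z|^2)\,\Pi(dz)$, we have
\[
\frac{T_2(v)\cdot\nabla^2p}{2p}-\partial_vH=\frac12\int\ip vzE_z\,\Pi(dz).
\]
Insert this in (\ref{expansion}), take $v=e_a$, and sum the squared $L^2(p)$ norms over $a$. The displayed term contributes at most $Cd_*\varepsilon^4$, by (\ref{bessel}) and (\ref{second}). So do the terms $T_l$ with $l\ge3$, by (\ref{fine}); the terms $U_l$, because $|U_l|_*\le\varepsilon^2$; and the remainder, by (\ref{rem}). Thus
\begin{equation}\label{relfisher}
\int\bigl|\nabla\log(p/\gamma)-\nabla H\bigr|^2p\,dy\le Cd_*\varepsilon^4.
\end{equation}

\emph{Step 4: the Hellinger distance.} On $K$, the Hessian of $|y|^2/2-H$ is at least $\frac12I_d$. Apply the Brascamp--Lieb inequality for $\gamma_\kappa$ to $\sqrt{p/\gamma_\kappa}$. With (\ref{relfisher}) it gives
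\[
\int_Kp-\Bigl(\int\sqrt{p\gamma_\kappa}\Bigr)^2\le Cd_*\varepsilon^4.
\]
By Lemma \ref{tensor} and (a), $\int_{K^c}p\le2de^{-1/(16\varepsilon^2)}+\varepsilon^{36}\le Cd_*\varepsilon^4$. Finally, $d_H(p,\gamma_\kappa)^2\le2(1-(\int\sqrt{p\gamma_\kappa})^2)$.
\end{proof}

\begin{lemma}\label{smooth}
There is a constant $c_0>0$ with the following property. If $\vartheta^{3/2}\sqrt d/\Lambda\le c_0$, the hypotheses of Lemma \ref{score} can be met with $A$ absolute, $\varepsilon^2=C\vartheta/\Lambda$ and $d_*\le C\vartheta d$.
\end{lemma}

\begin{proof}
The assumption makes $\Lambda$ large and gives $d\le\Lambda^2$. Apply Lemma \ref{fisher} with $m=\lfloor M_0R/400\rfloor$, and set
\[
|v|_*^2=|v|^2+\frac Rm\,\mathcal I(Q^{1/2}v).
\]
In case (I), $|v|_*\le C|v|$, so $|z|_*^2\le C/\Lambda$ and $d_*\le Cd$. In case (II), the bound on $\mathcal I(\phi(\theta))$ also holds for $\mathcal I(\bar\phi)$, by convexity. Hence
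\[
|z(\theta)|_*^2\le C\frac LR\Bigl(1+\frac{L^2}R\Bigr)\le\frac{C\vartheta}\Lambda,\qquad
d_*\le R\sup_\theta|z(\theta)|_*^2\le C\vartheta d.
\]
In both cases $d_*\varepsilon^4\le1$ if $c_0$ is small.

Write $F\rho=M_0\rho+(F-M_0)\rho$. Each observation may be generated by first choosing one of these two components. Let $N'$ be the number of observations in $W^-$ drawn from the uniform component. We take them to be the first $N'$ terms of an independent i.i.d.\ uniform sequence. Chernoff's bound gives $\PP(N'<100m)\le e^{-cR}$.

Cut the first $100m$ terms of this sequence into $100$ blocks, with cutoffs $\chi_1,\dots,\chi_{100}$ as in Lemma \ref{fisher}. Pass to the probability whose density is proportional to
\[
\mathbf 1_{\{N'\ge100m\}}\prod_{i=1}^{100}\chi_i^2.
\]
This density is at most $1+e^{-c\Lambda}$. Under the new probability, $W^-$ is the sum of $100$ i.i.d.\ block sums and an independent remainder. Each block sum is a translate of $\sqrt{m/R}\,Q^{-1/2}\Theta$. Its Fisher information in the direction $v$ is therefore at most $|v|_*^2$.

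Add an independent $\mathcal N(0,\sigma^2I_d)$ vector to each block sum. Let $g$ be the resulting density of one block, and $p$ the density of the total. The Fisher information is finite, so we can choose $\sigma\in(0,1]$ so small that $\dtv(W^-,p)\le2e^{-c\Lambda}$. Since $\int|z|\,\Pi(dz)\le C\Lambda^{5/2}$, condition (a) holds for small $c_0$. Rosenthal's inequality gives $\E\ip v{W^-}^8\le C|v|^8$ under the original probability. The bound on the density of the new probability then gives (b).

It remains to check (c). Let $g_k=g^{*k}$ and $\xi_v=\partial_vg_k/g_k$. Because of the Gaussian component, every ratio $\partial_v^lg_k/g_k$ has moments of all orders under $g_k$. We may thus integrate $\partial_v(\xi_v^{r-1}g_k)$ over $\R^d$. For $r\in\{4,8\}$ this gives
\[
(r-2)\int\xi_v^rg_k=(r-1)\int\xi_v^{r-2}\partial_v^2g_k.
\]
By H\"older's inequality,
\[
\Bigl\|\frac{\partial_vg_{2k}}{g_{2k}}\Bigr\|_{L^r(g_{2k})}^2
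\le\frac32\Bigl\|\frac{\partial_v^2g_{2k}}{g_{2k}}\Bigr\|_{L^{r/2}(g_{2k})}
\le\frac32\Bigl\|\frac{\partial_vg_k}{g_k}\Bigr\|_{L^{r/2}(g_k)}^2.
\]
For the last inequality, note that $\partial_v^2g_{2k}=\partial_vg_k*\partial_vg_k$. So $\partial_v^2g_{2k}/g_{2k}$ is a conditional expectation of the product of two independent scores. Taking $(k,r)=(1,4)$ and then $(2,8)$, we get $\|\partial_vg_4/g_4\|_{L^8(g_4)}\le\frac32|v|_*$.

Arrange the blocks in $25$ groups of four. Let $\xi^1,\dots,\xi^{25}$ be the values of $\nabla g_4/g_4$ at the group sums; they are independent. Then $T\cdot\nabla^lp/p$ is the conditional expectation of $T\cdot(\xi^1\otimes\dots\otimes\xi^l)$ given the total. For any deterministic vectors $v_\alpha$, Minkowski's inequality gives
\[
\Bigl\|\sum_\alpha\ip{v_\alpha}{\xi^i}^2\Bigr\|_{L^4}\le\frac94\sum_\alpha|v_\alpha|_*^2.
\]
Apply this conditionally, to one factor at a time. It gives (c) with constant $(3/2)^{25}$.
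\end{proof}

The last lemma computes the distance between $\gamma_\kappa$ and $\gamma$.

\begin{lemma}\label{profile}
There are absolute constants $\varepsilon_0,C>0$ with the following property. Suppose $|z|\le\varepsilon\le\varepsilon_0$ on the support of $\Pi$, $d\le\varepsilon^{-5}$ and $\Delta\le\varepsilon^{-1/5}$. Then
\[
\gamma(K^c)+\bigl|\dtv(\gamma_\kappa,\gamma)-(2\Phi(\Delta/2)-1)\bigr|\le C\varepsilon.
\]
\end{lemma}

\begin{proof}
We may assume $\Delta>0$. Lemma \ref{tensor} gives $\gamma(K^c)\le\varepsilon\le\frac12$.

View $\kappa$ as a $d\times d^2$ matrix $M$. Then $\|M\|_{op}\le\varepsilon$ and $\|M\|_{HS}^2=6\Delta^2$. The two contractions in (\ref{SM}) are $M^\top M$ and $MM^\top$. Thus, under $\gamma$,
\begin{equation}\label{chaos}
\operatorname{Var}\Gamma\le C\varepsilon^2\Delta^2,\qquad d_W(H,\Delta Z)\le C\varepsilon.
\end{equation}
We claim that $a:=\log\int_Ke^Hd\gamma$ satisfies
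\begin{equation}\label{partition}
|a-\Delta^2/2|\le C\varepsilon(1+\Delta)^5.
\end{equation}

For $t\in[0,1]$, let $\pi_t$ be the probability proportional to $e^{tH}\mathbf 1_K\gamma$. Write $\E_t$ for its expectation and $\|\cdot\|_{(t)}$ for its $L^2$ norm. The Brascamp--Lieb inequality applies to $\pi_t$, so
\begin{equation}\label{deriv}
\Bigl|\frac d{dt}\E_tf\Bigr|=|\operatorname{Cov}_t(f,H)|\le2\|\nabla f\|_{(t)}\|\nabla H\|_{(t)}.
\end{equation}
On $K$ we have $|\nabla\Gamma|\le|\nabla H|/3$. Hence $\frac d{dt}\E_t\Gamma\le2\E_t\Gamma$. Since $\E_0\Gamma\le2\Delta^2$, this gives $\|\nabla H\|_{(t)}\le C\Delta$.

For a vector-valued polynomial $P$, the Brascamp--Lieb inequality and (\ref{deriv}) now give
\[
\sup_t\|P\|_{(t)}\le\|P\|_{(0)}+C(1+\Delta)\sup_t\|\nabla P\|_{(t)}.
\]
Apply this to $P=\Gamma-\Delta^2$ and to its successive derivatives. This polynomial has degree four, so its Hermite expansion shows that $\|\nabla^iP\|_{L^2(\gamma)}\le2^i\|P\|_{L^2(\gamma)}$. With (\ref{chaos}) we get
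\begin{equation}\label{gammat}
|\E_t\Gamma-\Delta^2|\le C\varepsilon(1+\Delta)^5.
\end{equation}

Let $\chi(y)=(1-2\|\kappa[y]\|_{op})_+$. It is $2\varepsilon$-Lipschitz and vanishes off $K$. Lemma \ref{tensor} gives $\E_0\chi\ge\frac34$, and then (\ref{deriv}) gives $\E_t\chi\ge\frac34-C\varepsilon\Delta\ge\frac12$. Since $H$ lies in the third chaos, $\int Hf\,d\gamma=\frac13\int\ip{\nabla H}{\nabla f}d\gamma$ for bounded Lipschitz $f$. Taking $f=\chi e^{tH}$ yields
\[
|\E_t[\chi(H-t\Gamma)]|=\tfrac13|\E_t\ip{\nabla H}{\nabla\chi}|\le C\varepsilon\Delta.
\]
The Brascamp--Lieb inequality also gives $|\operatorname{Cov}_t(\chi,H-t\Gamma)|\le C\varepsilon\Delta$. Therefore $|\E_tH-t\,\E_t\Gamma|\le C\varepsilon\Delta$. Since $a=\log\gamma(K)+\int_0^1\E_tH\,dt$, the claim (\ref{partition}) follows from (\ref{gammat}).

Put $g(x)=\E\min\{1,e^{\Delta Z-x}\}$. The function $h\mapsto\min\{1,e^{h-a}\}$ is $1$-Lipschitz, so (\ref{chaos}) gives
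\[
1-\dtv(\gamma_\kappa,\gamma)=\int_K\min\{1,e^{H-a}\}\,d\gamma=g(a)+O(\varepsilon).
\]
A direct computation gives $g(\Delta^2/2)=2\Phi(-\Delta/2)\le e^{-\Delta^2/8}$. The function $\log g$ is $1$-Lipschitz, and the right side of (\ref{partition}) is bounded. Thus
\[
|g(a)-g(\Delta^2/2)|\le C\varepsilon(1+\Delta)^5e^{-\Delta^2/8}\le C\varepsilon.\qedhere
\]
\end{proof}

\section{An application: nonparametric density estimation}\label{appl}

Take the i.i.d.\ model and the complete needlet system on the levels $0\le j\le J_n$. Let $\widehat\beta$ be the array of empirical coefficients $\widehat\beta_{jq}=n^{-1}\sum_{i\le n}\psi_{jq}(X_i)$. Let $\beta^G$ be the Gaussian array with the same mean and covariance.

\begin{corollary}
We have $\dtv(\widehat\beta,\beta^G)\le CB^{J_n}/\sqrt n$. If $F$ is continuous and $J_n\to\infty$, then for all large $n$
\[
\dtv(\widehat\beta,\beta^G)\asymp\min\{1,B^{J_n}/\sqrt n\},
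\]
and the distance tends to $1$ when $B^{J_n}/\sqrt n\to\infty$.
\end{corollary}

\begin{proof}
The family is of type (II), so $d/\Lambda\asymp B^{2J_n}/n$. The upper bound is Theorem \ref{main}(i). For the lower bounds, discard any levels with $B^j>n^{3/4}$. This can only decrease the distance, and it ensures that $\Lambda\to\infty$. Now apply parts (iii) and (ii).
\end{proof}

The thresholding estimator in \cite[Section 5]{dur} uses the cut-off $B^{J_n}\asymp\sqrt{n/\log n}$. With this choice, $\widehat\beta$ and $\beta^G$ can be coupled so that they are equal with probability at least $1-C(\log n)^{-1/2}$. For continuous $F$, no coupling has a failure probability of smaller order. On the event of equality, every estimator computed from these coefficients coincides with its Gaussian counterpart. This includes hard thresholding, even when the threshold is itself chosen from the coefficients.

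\end{document}
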